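# A necessary and sufficient condition for Wilks' theorem for empirical likelihood in growing dimension

Claude

*Autonomous unpublished manuscript*

## Summary

We determine when the empirical likelihood ratio for a $p$-dimensional mean, centred at $p$ and divided by $(2p)^{1/2}$, is asymptotically standard normal. The $n$ observations are independent and identically distributed, $p\to\infty$, $p/n$ is at most a small constant, and the standardized one-dimensional projections have uniformly bounded moments of some order above two. No model is imposed on the dependence among components. The normal limit holds if and only if $nE\log(1+\|Y\|^4/n^2)=o(p^{1/2})$, where $\|Y\|$ is the Mahalanobis distance of an observation from the mean. When $p/n\to0$, we identify the leading bias of the ratio as a nonlinear Bartlett term and estimate it from the leverages. Exact dimension thresholds follow for linear models and multivariate $t$ distributions, including cases without fourth moments.

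*Some key words:* Bartlett correction; Empirical likelihood; Entropy method; Heavy tail; High-dimensional data; Wilks' theorem.

## 1. Introduction

Empirical likelihood (Owen, 1988, 1990) produces confidence regions whose calibration requires neither a parametric model nor a variance estimate. That calibration rests on a limit theorem in fixed dimension. For data with many components, one needs to know for which distributions and dimensions it survives.

Let $X_1,\ldots,X_n$ be independent and identically distributed in $R^p$, with mean $\mu$ and nonsingular covariance matrix $\Sigma$. The distribution and the dimension may change with $n$. The empirical likelihood ratio statistic is
$$
w_n=-2\log\sup\Big\{\prod_{i=1}^n n\pi_i:\ \pi_i\ge0,\ \sum_i\pi_i=1,\ \sum_i\pi_iX_i=\mu\Big\}. \tag{1}
$$
When $p\to\infty$, calibration by $\chi^2_p$ is asymptotically correct exactly when
$$
(2p)^{-1/2}(w_n-p)\to N(0,1)\quad\text{in distribution}. \tag{2}
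$$

Earlier work gives sufficient conditions for (2). Hjort et al. (2009) allowed $p=o(n^{1/3})$ for bounded components. Chen et al. (2009) approached $p=o(n^{1/2})$ in a linear model, under conditions on the trace and largest eigenvalue of $\Sigma$. They suggested that this rate is the best possible, and left open whether (2) can hold without fourth moments, when the sample covariance matrix may diverge. Liu et al. (2013) approached the same rate without the linear model. Recently, Shen & Xu (2026) reached $p=o\{(n/\log n)^{2/3}\}$ for uniformly sub-Gaussian projections, close to the rate $o(n^{2/3})$ of Portnoy (1988) for exponential families. In much higher dimension, the convex hull constraint limits coverage (Tsao, 2004).

Heavy tails are better understood for the least-squares version of (1), which is equivalent to Hotelling's statistic. For independent and identically distributed components and $p$ proportional to $n$, Li et al. (2026) replaced the fourth moment condition of Pan & Zhou (2011) by a sharp tail condition of order $5/2$. That statistic is an explicit quadratic form, free of the positivity constraints in (1).

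This paper gives a criterion that decides (2) for each sequence of distributions. Put $Y=\Sigma^{-1/2}(X_1-\mu)$. Suppose that the projections of $Y$ have uniformly bounded moments of some order above two, and that $p/n$ is at most a small constant. Then (2) holds if and only if
$$
B_n=nE\log\big(1+\|Y\|^4/n^2\big)=o(p^{1/2}). \tag{3}
$$
Within this class, dimension, tails and dependence therefore affect the validity of (2) only through the distribution of the Mahalanobis distance. Both questions of Chen et al. (2009) are answered as special cases. In their model the threshold is $n^{2/3}$, whatever $\Sigma$ is. Without fourth moments, (2) can hold even though the sample covariance matrix diverges.

## 2. Preliminaries

Our only distributional condition is the following.

*Assumption* 1. There are $\eta\in(0,1]$ and $K<\infty$, not depending on $n$, such that $E|a^{\mathrm T}Y|^{2+\eta}\le K$ for every unit vector $a$.

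Some condition on the projections is needed. Let the first component of $Y$ be a standardized Bernoulli variable with success probability $1/n$, let the others be independent standard normal variables, and let $p=o(n^{2/3})$. Then $B_n=O(1+p^2/n)$, so (3) holds. However, with probability tending to $e^{-1}$ all the first components are negative and $w_n=\infty$.

Write $Y_i=\Sigma^{-1/2}(X_i-\mu)$, $r_i=n^{-1/2}\|Y_i\|$ and $r=r_1$. Lagrange duality gives
$$
w_n=2\sup_\lambda\sum_{i=1}^n\log(1+\lambda^{\mathrm T}Y_i), \tag{4}
$$
where $\lambda$ ranges over the vectors that make every argument positive. Thus $w_n$ is unchanged by a nonsingular linear transformation of the $Y_i$. All our results apply to estimating functions at the true parameter value, on putting these in place of $X_i-\mu$.

We write $a\asymp b$ if $a/b$ is bounded away from zero and infinity. Assumption 1 gives $E\|Y\|^{2+\eta}\le Kp^{1+\eta/2}$. By the Paley–Zygmund inequality, $\mathrm{pr}(\|Y\|^2\ge p/2)$ is then bounded away from zero, so that for some constant $C$
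$$
B_n\ge C^{-1}p^2/n\qquad(p\le n). \tag{5}
$$

The effect of adding one observation to a quadratic criterion is described by
$$
\Psi(z,r)=\max_{c>-1/r}\{2\log(1+rc)-(c-z)^2\},\qquad \psi(r)=\int\Psi(z,r)\,d\Phi(z), \tag{6}
$$
where $\Phi$ is the standard normal distribution function and $\psi(0)=0$. Envelopes of this kind are familiar from leave-one-out analyses of regression (El Karoui et al., 2013). Lemma 1 in the Appendix shows that
$$
\psi(r)\asymp\log(1+r^4),\qquad \psi(r)\sim r^4/2\quad(r\to0),\qquad \psi(r)\sim2\log r\quad(r\to\infty). \tag{7}
$$
Define $\Delta_n=nE\psi(r)$, so that $\Delta_n\asymp B_n$.

## 3. Effects of dimension and tails

The main result identifies $\Delta_n$ as the leading bias of $w_n$.

**Theorem 1.** *If Assumption 1 holds, $p\to\infty$ and $p/n\to0$, then*
$$
w_n=p+(2p)^{1/2}G_n+\{1+o_p(1)\}\Delta_n,
$$
*where $G_n\to N(0,1)$ in distribution.*

It follows that, for each fixed $x$,
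$$
\mathrm{pr}\{w_n\le p+(2p)^{1/2}x\}=\Phi\{x-(2p)^{-1/2}\Delta_n\}+o(1). \tag{8}
$$
Since $\Delta_n>0$, any limiting error of the usual confidence region is undercoverage.

For fixed $p$ and light tails, the Bartlett term is $n^{-1}\{E\|Y\|^4/2-E(Y_1^{\mathrm T}Y_2)^3/3\}$ (DiCiccio et al., 1991). Theorem 1 shows that the skewness part becomes negligible as $p$ grows, while the function $r^4/2$ in the kurtosis part must be replaced by $\psi(r)$. The positivity of $\psi$ yields the criterion.

**Theorem 2.** *There is $c_0\in(0,1)$, depending only on $\eta$ and $K$, with the following property. If Assumption 1 holds, $p\to\infty$ and $p\le c_0n$, then (2) holds if and only if (3) holds.*

The constant $c_0$ is not explicit, and we make no claim for $p>c_0n$.

The usual proof of (2) expands every logarithm in (4). This is not possible here, because (3) allows a diverging number of observations with $r_i>1$. We show that such outlying observations are nearly orthogonal to one another, so that each contributes a separate term of the form (6). The main difficulty is the lower bound, which requires one multiplier satisfying all $n$ positivity constraints. We construct it by subtracting from a trial multiplier its conditional mean given the rounded values of the constraints. The size of this adjustment is controlled by the entropy of the rounded values. The device adapts the entropy method of discrepancy theory (Beck, 1981; Spencer, 1985), combined with conditioning on an enlarged sample as in Steinke & Zakynthinou (2020).

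The bias can be estimated without knowledge of the tails. Let
$$
S_n=n^{-1}\sum_i(X_i-\mu)(X_i-\mu)^{\mathrm T},\qquad h_{ii}=n^{-1}(X_i-\mu)^{\mathrm T}S_n^{-1}(X_i-\mu),
$$
and put $\hat r_i^2=h_{ii}/(1-h_{ii})$ and $\hat\Delta_n=\sum_i\psi(\hat r_i)$.

**Theorem 3.** *Under the conditions of Theorem 1, $\hat\Delta_n=\Delta_n+o_p(\Delta_n+p^{1/2})$. Hence (2) holds if and only if $p^{-1/2}\hat\Delta_n\to0$ in probability. If $B_n=O(p^{1/2})$, then $(2p)^{-1/2}(w_n-p-\hat\Delta_n)\to N(0,1)$ in distribution.*

## 4. Effects of dependence

Throughout this section $p\to\infty$ and $p\le c_0n$. Combining (5) with $B_n\le E\|Y\|^4/n$ gives the light-tailed case.

**Corollary 1.** *If Assumption 1 holds and $E\|Y\|^4=O(p^2)$, then (2) holds if and only if $p=o(n^{2/3})$.*

Both hypotheses hold when the projections have uniformly bounded fourth moments. This covers the setting of Shen & Xu (2026). It also covers the model of Chen et al. (2009) under its weakest moment condition, with no restriction on the eigenvalues of $\Sigma$.

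For heavier tails, dependence matters. Consider $X_1=\Gamma Z+\mu$, where $\Gamma$ is a $p\times m$ matrix of rank $p$ and $Z_1,\ldots,Z_m$ are independent with a common, fixed distribution having mean zero and variance one. Let $\tau_1,\ldots,\tau_m$ be the diagonal elements of the projection matrix $\Gamma^{\mathrm T}\Sigma^{-1}\Gamma$. They lie in $[0,1]$ and sum to $p$.

**Corollary 2.** *If $E|Z_1|^{2+\eta}<\infty$, then (2) holds if and only if*
$$
p=o(n^{2/3}),\qquad n\sum_{j=1}^mE\log(1+\tau_j^2Z_1^4/n^2)=o(p^{1/2}).
$$
*If $\mathrm{pr}(|Z_1|>x)\asymp x^{-\alpha}$ as $x\to\infty$, with $2<\alpha<4$, the second condition reads $n^{1-\alpha/2}\sum_j\tau_j^{\alpha/2}=o(p^{1/2})$. If also $m=p$, then (2) holds if and only if $p=o\{n^{\min(\alpha-2,\,2/3)}\}$.*

A tail index of $8/3$ thus already permits the full range $p=o(n^{2/3})$, for every $\Gamma$. Symmetry of $Z_1$ does not improve the threshold, in contrast with the findings of Li et al. (2026) for Hotelling's statistic.

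For example, take $m=p$, $\alpha=3$ and $p\sim n^{3/5}$. Then (2) holds. Yet the largest of the $np$ squared innovations, divided by $n$, diverges in probability, and hence so does the largest eigenvalue of $\Sigma^{-1}S_n$.

**Corollary 3.** *If $X_1$ has a multivariate $t$ distribution with $\alpha\in(2,4)$ degrees of freedom, then (2) holds if and only if $p=o\{n^{(\alpha-2)/(\alpha-1)}\}$.*

A spherical $t_3$ vector and a vector of independent $t_3$ variables have the same marginal distributions and the same covariance matrix. Their thresholds are $n^{1/2}$ and $n^{2/3}$, respectively.

## Appendix

### *Technical details*

Constants $C$ depend only on $\eta$ and $K$, and $C_q$ may also depend on $q$. Inequalities are asserted for large $n$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm and $\le$ is the semidefinite order. We use the Efron–Stein inequality in the form $\mathrm{var}(T)\le\sum_lE(T-T_{(l)})^2$, where $T_{(l)}$ does not depend on the $l$th observation.

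**Lemma 1.** *Let $c=c(z,r)$ be the maximizer in (6) and let $b=c-z$. Then*
$$
b=r/(1+rc),\qquad 0<b\le C\min(r,1)(1+z^2),\qquad \partial\Psi/\partial z=2b.
$$
*The second and third derivatives of $\Psi$ in $z$ are bounded uniformly in $(z,r)$. Moreover, $r\psi'(r)\asymp\min(r^4,1)$ and (7) holds; in particular, $r\psi'(r)\le C\psi(r)$.*

*Proof.* Stationarity gives $b=r/(1+rc)>0$, or $b^{-1}-b=z+r^{-1}$. Hence $b\le1+|z|$ always, and $b\le2r$ when $|z|\le1/(2r)$. These two facts give the stated bound. Differentiation gives $\partial\Psi/\partial z=2b$, $\partial b/\partial z=-b^2/(1+b^2)$ and $r\,\partial\Psi/\partial r=2bc$, from which the bounds on the derivatives follow. Gaussian integration by parts yields
$$
r\psi'(r)=2\int(b^2+zb)\,d\Phi(z)=2\int\frac{b^4}{1+b^2}\,d\Phi(z)>0 .
$$
As $r\to0$, we have $b/r\to1$ and $\psi(r)\to0$. As $r\to\infty$, we have $bc=1-b/r\to1$. By dominated convergence, $r\psi'(r)\sim2r^4$ at zero and $r\psi'(r)\to2$ at infinity. Integration completes the proof. □

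The next lemma is the main theorem of Tikhomirov (2018), specialized to moments of order $2+\eta\le3$.

**Lemma 2.** *Let $Y_1,\ldots,Y_n$ be independent copies of a centred vector in $R^p$ with identity covariance matrix that satisfies Assumption 1, and let $n\ge2p$. With probability at least $1-1/p$,*
$$
\Big\|n^{-1}\sum_iY_iY_i^{\mathrm T}-I\Big\|\le Cn^{-1}\max_i\|Y_i\|^2+C(p/n)^{\eta/(2+\eta)}\log^4(n/p).
$$

**Lemma 3.** *Let $J_1,\ldots,J_N$ be independent and uniform on $\{1,\ldots,L\}$. For a finite array of real numbers $a_{lik}$, put $f_l=\sum_ia_{liJ_i}$ and $\sigma_l^2=\sum_{i,k}a_{lik}^2$. There is a function $R$ of $(J_1,\ldots,J_N)$ such that $|f_l-E(f_l\mid R)|\le1/8$ for every $l$, and such that $\pi_{ik}=\mathrm{pr}(J_i=k\mid R)$ satisfies*
$$
E\sum_{i,k}(\pi_{ik}-1/L)^2\le C_q\sum_l\min(\sigma_l^2,\sigma_l^{2q})\qquad(q\ge1).
$$

*Proof.* Let $R_l$ be the integer nearest to $8(f_l-Ef_l)$, and let $R=(R_l)$. Given $R$, each $f_l$ lies in an interval of length $1/8$, which proves the first assertion.

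We have $|R_l|\le(16|f_l-Ef_l|)^{4q}$, so Hoeffding's inequality gives $m_l=E|R_l|\le C_q\sigma_l^{4q}$. Gibbs' inequality, applied with probabilities proportional to $\{m_l/(1+m_l)\}^{|j|}$ on the integers $j$, bounds the entropy by
$$
H(R_l)\le\log(1+2m_l)+m_l\log(1+1/m_l)\le3m_l^{1/2}\le C_q\sigma_l^{2q}.
$$
This also holds for $q=1$. By Pinsker's inequality and independence of the $J_i$, the expectation in the lemma is at most
$$
2\sum_i\{H(J_i)-H(J_i\mid R)\}\le2H(R)\le2\sum_lH(R_l).\qquad\square
$$

### *Splitting the sample*

Assume the conditions of Theorem 1. Write $B=B_n$, $\Lambda=B+p^{1/2}$ and $\delta_0=1/\log(n/p)$. Since
$$
\int_{\delta_0^2}^{\delta_0}\delta^2\,nE\{\min(r^2,1);r>\delta\}\,\frac{d\delta}{\delta}\le\tfrac12nE\min(r^4,1)\le B,
$$
we can fix $\delta\in[\delta_0^2,\delta_0]$ such that
$$
\delta^2\,nE\{\min(r^2,1);r>\delta\}=o(B). \tag{A1}
$$
The symbol $\varepsilon$ denotes a positive deterministic sequence, possibly different at each occurrence, that is $O(\delta^A)$ for every $A$. Any positive power of $p/n$ is such a sequence.

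We have $\mathrm{pr}(r>\delta)\le p/(n\delta^2)\le\varepsilon$. Put $\nu=n\,\mathrm{pr}(r>\delta)$. Hölder's inequality and Assumption 1 give the first bound below, and the others follow:
$$
E(YY^{\mathrm T};r>\delta)\le\varepsilon I,\qquad nE(r^2;r>\delta)\le\varepsilon p,\qquad \nu\le\min(\varepsilon p,2\delta^{-4}B). \tag{A2}
$$
In particular $B\le(\delta^2+\varepsilon)p$, so $\Lambda=o(p)$.

Call observation $i$ an outlier if $r_i>\delta$, and regular otherwise. Let there be $N$ outliers and $n_0=n-N$ regular observations. With probability at least $1-\delta$ we have $N\le\nu/\delta$, and hence
$$
N\le\min(\varepsilon p,2\delta^{-5}B).
$$
We condition on the set of outlying indices. All moment bounds below are uniform over sets with $N\le\nu/\delta$. The symbols $O_p$ and $o_p$, and expectations of functions of $r$, still refer to the unconditional distribution.

Given $r\le\delta$, the vector $Y$ has mean $\mu_0$ and covariance matrix $\Sigma_0$. By (A2) and the Cauchy–Schwarz inequality, $\|\mu_0\|^2\le\varepsilon\nu/n$ and $\|\Sigma_0-I\|\le\varepsilon$. Multiply all the $Y_i$ by $(n_0\Sigma_0)^{-1/2}$, which does not change $w_n$. The regular observations become $\xi_l+d/n_0$ $(l=1,\ldots,n_0)$, where the $\xi_l$ are independent copies of a centred vector $\xi$ and, for unit vectors $a$,
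$$
n_0E(\xi\xi^{\mathrm T})=I,\quad \|\xi\|\le2\delta,\quad E|a^{\mathrm T}\xi|^{2+\eta}\le Cn^{-1-\eta/2},\quad \|d\|^2\le\varepsilon B .
$$
The outliers, relabelled $i=1,\ldots,N$, become $\rho_i\theta_i$, with $\|\theta_i\|=1$ and $\rho_i=r_i\{1+O(\varepsilon)\}$. They are independent and identically distributed, and independent of the $\xi_l$. By (A2), for a particular sequence $\varepsilon_0$ of type $\varepsilon$,
$$
NE(\theta_1\theta_1^{\mathrm T})\le\varepsilon_0I. \tag{A3}
$$

### *The regular observations*

Following Owen (2001), we extend the logarithm quadratically. Define $\varphi$ by $\varphi(0)=0$, $\varphi'(0)=1$ and $\varphi''(t)=-\max(1+t,1/2)^{-2}$. Then $\varphi$ is concave and $\varphi(t)\ge\log(1+t)$, with equality for $t\ge-1/2$. Its Taylor expansions at zero, in the forms used below, hold on the whole line. Put
$$
S=\sum_l\xi_l,\qquad V=\sum_l\xi_l\xi_l^{\mathrm T},\qquad U=-\sum_{l\ne j}(\xi_l\xi_l^{\mathrm T}-I/n_0)\xi_j,
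$$
$$
F(\lambda)=2\sum_l\varphi(\lambda^{\mathrm T}\xi_l),\qquad g=\sum_l\varphi'(S^{\mathrm T}\xi_l)\xi_l,\qquad \beta=n_0E\|\xi\|^4 .
$$
Then $p^2/n_0\le\beta\le4\delta^2p$. Minkowski's inequality gives $\beta\sim nE(r^4;r\le\delta)$, so $\beta=O(B)$.

By Lemma 2,
$$
\mathrm{pr}(\|V-I\|\le C\delta^2)\ge1-1/p. \tag{A4}
$$
The summands of $V$ are positive semidefinite with norm at most one. The Hoffmann-Jørgensen inequality (Ledoux & Talagrand, 1991, Proposition 6.8) and (A4) therefore give $E\|V\|^q\le C_q$ for every $q$, and hence $E\|V-I\|^q\to0$.

For a set of indices $A$, put $D_A=\sum_{l\in A}(\xi_l\xi_l^{\mathrm T}-I/n_0)$. As in the decoupling argument of Bourgain & Tzafriri (1987), averaging over all subsets gives
$$
S+U=\mathrm{ave}_A\Big\{(2I-4D_A)\sum_{j\notin A}\xi_j\Big\}. \tag{A5}
$$
Here $\|D_A\|\le1+\|V\|$, and $D_A$ is independent of the sum that it multiplies. Rosenthal's inequality thus gives, for unit vectors $a$,
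$$
E|a^{\mathrm T}S|^q\le C_q,\qquad E(a^{\mathrm T}U)^4\le C,\qquad E\|S\|^4+E\|U\|^4\le Cp^2. \tag{A6}
$$
The same bounds hold when observations are omitted from the sums. A subscript $(l)$ indicates omission of $\xi_l$.

**Lemma 4.** (i) *$(2p)^{-1/2}(\|S\|^2-p)\to N(0,1)$ in distribution.* (ii) *$\|U\|^2=O_p(B)$ and $\|g-U\|^2=o_p(B)$.* (iii) *$F(S)+\|g\|^2=\|S\|^2+\beta/2+o_p(\Lambda)$.*

*Proof.* Write $x_l=\|\xi_l\|$, $\kappa_{lj}=\xi_l^{\mathrm T}\xi_j$, $t_l=\sum_{j\ne l}\kappa_{lj}$ and $s_l=S^{\mathrm T}\xi_l=t_l+x_l^2$. We shall use
$$
E(|t_l|^q\mid\xi_l)\le C_qx_l^q,\qquad n_0E(\kappa_{12}^4\mid\xi_1)\le4\delta^2x_1^4 .
$$
On the event $x_2\le x_1$ we have $|\kappa_{12}|\le x_1^2$. By symmetry,
$$
n_0^2E|\kappa_{12}|^3\le2n_0^2E\big(x_1^{2-2\eta}|\kappa_{12}|^{2+\eta}\big)\le Cn^{1-\eta/2}E(x_1^{4-\eta})\le C\beta(n\beta)^{-\eta/4}=o(\beta). \tag{A7}
$$

(i) We have $\|S\|^2=\sum_lx_l^2+2\sum_l\sum_{j<l}\kappa_{lj}$, and the first sum is $p+O_p(\beta^{1/2})$. The martingale differences $\sum_{j<l}\kappa_{lj}$ have fourth moments summing to $O(\beta)=o(p^2)$. Their conditional variances sum to $n_0^{-1}\sum_l\|\sum_{j<l}\xi_j\|^2$, which has mean asymptotic to $p/2$ and standard deviation at most $(2p+\beta)^{1/2}$. The martingale central limit theorem applies.

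(ii) By degeneracy of $U$ and (A7),
$$
E\|U\|^2=(1-1/n_0)(\beta-p/n_0+n_0^2E\kappa_{12}^3)\sim\beta .
$$
Since $U=(I-V)S+\sum_lx_l^2\xi_l-S/n_0$, we have
$$
g-U=\sum_l\{\varphi'(s_l)-1+s_l-x_l^2\}\xi_l+S/n_0=\sum_{l,j,j'}\kappa_{lj}\kappa_{lj'}\xi_l+\sum_ly_l\xi_l+S/n_0 .
$$
The triple sum is over distinct indices, and
$$
y_l=\Big(\sum_{j\ne l}\kappa_{lj}^2-x_l^2\Big)+(s_l^2-t_l^2)+O(|s_l|^3).
$$
Now $E(y_l^2\mid\xi_l)\le C\delta^2x_l^4$, so $\|\sum_l y_l\xi_l\|^2\le\|V\|\sum_l y_l^2=o_p(\beta)$. Also $\|S/n_0\|^2=o_p(\beta)$.

In the triple sum, split each term into its expectation over $\xi_l$ and a remainder. The remainders form a completely degenerate statistic of order three, with mean squared norm at most $6n_0E(x_1^6)=o(\beta)$. The expectations form a degenerate statistic of order two, with mean squared norm at most $2n_0^2E\kappa_{12}^3=o(\beta)$. This proves (ii).

(iii) Put
$$
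T=F(S)-\|S\|^2=\|S\|^2-\sum_l s_l^2+\tfrac23\sum_l s_l^3-\tfrac12\sum_l s_l^4+O\Big(\sum_l|s_l|^5\Big).
$$
By conditioning on $\xi_l$ and using (A7), the four sums have expectations $p+\beta$, $3\beta$, $3\beta$ and $0$, each up to $o(\beta)$. Hence $ET=-\beta/2+o(\beta)$. In view of (ii), it remains to show that $T$ and $\|U\|^2$ have variance $o(p)$.

Since $\varphi''$ is bounded,
$$
T-T_{(1)}=2g_{(1)}^{\mathrm T}\xi_1+O\Big(s_1^2+x_1^2+\sum_{j\ne1}\kappa_{1j}^2\Big),
$$
so $\mathrm{var}(T)\le C(E\|g_{(1)}\|^2+\beta)$. From $\varphi'(t)=1-t+O(t^2)$ we get
$$
\|g\|^2\le2\|V-I\|^2\|S\|^2+C\|V\|\sum_l s_l^4 .
$$
The Cauchy–Schwarz inequality, applied conditionally on $\xi_l$ in the last sum, shows that the right side has mean $o(p)+O(\beta)$. The same holds for $g_{(1)}$, so $\mathrm{var}(T)=o(p)$.

Next, put $D=D_{\{2,\ldots,n_0\}}$ and $W=U_{(1)}-U=(t_1\xi_1-S_{(1)}/n_0)+D\xi_1$. Then $n_0E\|W\|^4\le C\beta$. The term in parentheses is $t_1\xi_1$ minus its expectation over $\xi_1$, so (A6) gives
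$$
n_0E(U_{(1)}^{\mathrm T}W)^2\le2n_0E\{t_1^2(U_{(1)}^{\mathrm T}\xi_1)^2\}+2E\|DU_{(1)}\|^2\le C\beta+o(p).
$$
Since $\|U\|^2-\|U_{(1)}\|^2=\|W\|^2-2U_{(1)}^{\mathrm T}W$, the Efron–Stein inequality gives $\mathrm{var}(\|U\|^2)=o(p)$. □

**Lemma 5.** *Let $\tilde F(\lambda)=2\sum_l\varphi\{\lambda^{\mathrm T}(\xi_l+d/n_0)\}$. With probability tending to one, uniformly in $\|h\|^2\le p$,*
$$
\tilde F(S+h)=F(S)+2g^{\mathrm T}h-\{1+O(\delta^2)\}\|h\|^2+o_p(\Lambda).
$$

*Proof.* Put $\tau=(np)^{-1/2}$. For a unit vector $a$, the sum $\sum_l\min\{(a^{\mathrm T}\xi_l)^2,\tau\}$ has mean at least $1-C(n\tau)^{-\eta/2}$. By symmetrization and contraction, its largest deviation from its mean over unit vectors $a$ has expectation at most $C(\tau p)^{1/2}$. Hence, with probability tending to one, the sum exceeds $1-\varepsilon$ for every unit $a$. We work on this event, on the event in (A4), and on $\|S\|^2\le4p$.

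If $\|\lambda\|^2\le9p$, the set $A=\{l:|\lambda^{\mathrm T}\xi_l|>\delta^2\}$ has at most $18p/\delta^4$ elements. Therefore
$$
\sum_{l\in A}(a^{\mathrm T}\xi_l)^2\le1+C\delta^2-(1-\varepsilon-|A|\tau)\le C\delta^2 .
$$
Since $|\varphi''(t)+1|\le C\min(|t|,1)$, the Hessian of $F$ on this ball is $-2I+O(\delta^2)$ in operator norm. This gives the expansion for $F$.

Finally, $|\varphi'(t)|\le1+4|t|$ implies, for $\lambda=S+h$,
$$
|\tilde F(\lambda)-F(\lambda)|\le C|\lambda^{\mathrm T}d|\le C|S^{\mathrm T}d|+\delta^2\|h\|^2+C\delta^{-2}\|d\|^2 .
$$
The first and last terms are $o_p(\Lambda)$, because $E(S^{\mathrm T}d)^2=\|d\|^2\le\varepsilon B$. □

Let $P$ be the orthogonal projection onto the span of $\theta_1,\ldots,\theta_N$. Put $\Pi=I-P$ and $\mathcal K=\{\lambda:\max_l|\lambda^{\mathrm T}\xi_l|\le1/8\}$.

**Lemma 6.** *There is $\lambda_1\in\mathcal K$ with $P\lambda_1=0$ and $\|\lambda_1-\Pi(S+U)\|^2=O_p(1+\varepsilon B)$.*

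*Proof.* We bound the expected distance from $\Pi(S+U)$ to the convex set $\mathcal K\cap\ker P$. Fix $A$, let the $\xi_j'$ be independent copies of the $\xi_j$, and put
$$
M=\Pi(2I-4D_A),\qquad W=M\sum_{j\notin A}(\xi_j-\xi_j').
$$
Let $\mathcal K'$ be the subset of $\mathcal K\cap\ker P$ on which also $|\lambda^{\mathrm T}\xi_j'|\le1/8$ for $j\notin A$. The distance to a convex set is a convex function. By (A5) and Jensen's inequality, it therefore suffices to bound $E\,\mathrm{dist}(W,\mathcal K')$ uniformly in $A$.

Exchange $\xi_j$ and $\xi_j'$, for $j\notin A$, according to independent fair coins. This preserves the joint distribution. It leaves unchanged $M$, $\mathcal K'$ and the event
$$
\mathcal E=\Big\{\Big\|V+\sum_{j\notin A}\xi_j'\xi_j'^{\mathrm T}\Big\|\le4\Big\},
$$
which has probability at least $1-2/p$. Given everything except the coins, $W$ is a sum of fixed vectors with independent random signs. On $\mathcal E$, the matrix with these vectors as columns has operator norm at most $C$.

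On $\mathcal E$, apply Lemma 3 conditionally, with $L=2$, to the inner products of $W$ with all the $\xi_l$ and $\xi_j'$ that define $\mathcal K'$. For such a vector $y$, the corresponding $\sigma^2$ is at most $C\|y\|^2$. Then $W-E(W\mid R)\in\mathcal K'$ and $\|E(W\mid R)\|^2\le C\sum_{j,k}(\pi_{jk}-1/2)^2$. For every $q\ge2$, it follows that
$$
E\{\mathrm{dist}^2(W,\mathcal K');\mathcal E\}\le C_qn_0E\|\xi\|^{2q}\le C_q\delta^{2q-4}\beta ,
$$
so the left side is at most $\varepsilon B$. Since $0\in\mathcal K'$, the complement of $\mathcal E$ contributes at most $(2E\|W\|^2/p)^{1/2}\le C$ to the expected distance. □

### *The outliers*

Put $z_i=S^{\mathrm T}\theta_i$, $c_i=c(z_i,\rho_i)$, $b_i=c_i-z_i$ and $v=\sum_{i=1}^Nb_i\theta_i$. By (A6) and Lemma 1, every moment of $z_i$, $b_i$ and $c_i$, given the outliers, is bounded.

**Lemma 7.** (i) *We have $\|v\|^2=\sum_i b_i^2+o_p(B)=o_p(p)$, and each of $\delta^2\|v\|^2$, $v^{\mathrm T}g$ and $v^{\mathrm T}U$ is $o_p(B)$.*

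(ii) *On an enlarged probability space there are $u\in\mathcal K$ and $\omega_i\in[0,1]$ such that $u^{\mathrm T}\theta_i=\omega_ic_i$ for every $i$, and*
$$
\sum_i(1-\omega_i)^2+\|u-P(S+U)-v\|^2=O_p(\varepsilon B).
$$

*Proof.* We may suppose $N\ge1$. Let $L=\lceil\varepsilon_0^{-1/4}\rceil$. Generate the outliers by drawing $NL$ independent copies $(\rho_{ik},\theta_{ik})$ and independent uniform indices $J_i\in\{1,\ldots,L\}$, and setting $(\rho_i,\theta_i)=(\rho_{iJ_i},\theta_{iJ_i})$. Define $b_{ik}$ and $c_{ik}$ for every copy in the same way as $b_i$ and $c_i$. A single subscript $i$ will always stand for $iJ_i$.

Let $\theta_{ik}^\perp$ be the component of $\theta_{ik}$ orthogonal to the other $NL-1$ directions. Their span is independent of $\theta_{ik}$, so (A3) gives $E\|\theta_{ik}-\theta_{ik}^\perp\|^2\le L\varepsilon_0$. Thus
$$
Q=\sum_{i,k}\|\theta_{ik}-\theta_{ik}^\perp\|^2\quad\text{satisfies}\quad EQ\le NL^2\varepsilon_0\le\varepsilon B .
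$$
Taking traces in (A3) shows that $NL\le p$. Gram–Schmidt orthogonalization therefore gives orthonormal vectors $e_{ik}$ with $\|\theta_{ik}-e_{ik}\|^2\le2\|\theta_{ik}-\theta_{ik}^\perp\|^2$; when a residual vanishes, we use a new unit vector orthogonal to all the directions. Since $\|P-\sum_i e_ie_i^{\mathrm T}\|_F^2\le2\sum_i\|\Pi e_i\|^2\le4Q$,
$$
\Big\|P-\sum_ie_i\theta_i^{\mathrm T}\Big\|_F^2\le CQ. \tag{A8}
$$
Also, by (A3), any vector $y$ determined by the regular observations satisfies
$$
E\Big\{\sum_i(y^{\mathrm T}\theta_i)^2\,\Big|\,y\Big\}\le\varepsilon_0\|y\|^2. \tag{A9}
$$

(i) Given everything except the $J_i$, the vector $v-\sum_i b_ie_i$ has total variance at most $\sum_{i,k}b_{ik}^2\|\theta_{ik}-e_{ik}\|^2$, whose expectation is at most $CEQ$. Its conditional mean is $L^{-1}\sum_{i,k}b_{ik}(\theta_{ik}-e_{ik})$. The part involving the $e_{ik}$ has mean squared norm at most $CN/L$. Given $S$, the vectors $b_{ik}\theta_{ik}$ are independent, and by (A3) and the Cauchy–Schwarz inequality,
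$$
\|E(b_{ik}\theta_{ik}\mid S)\|^2\le(\varepsilon_0/N)E(b_{ik}^2\mid S). \tag{A10}
$$
The part involving the $\theta_{ik}$ therefore has mean squared norm at most $CN(L^{-1}+\varepsilon_0)$. Altogether,
$$
E\Big\|v-\sum_ib_ie_i\Big\|^2\le\varepsilon B. \tag{A11}
$$
By Lemma 1, the conditional mean of $\sum_i b_i^2$ given the outliers is at most $C\sum_i\min(\rho_i^2,1)$. Hence (A1) and (A2) give $\delta^2\sum_i b_i^2=o_p(B)$ and $\sum_i b_i^2=o_p(p)$. With (A11), this proves the assertions about $\|v\|^2$. Those about $v^{\mathrm T}g$ and $v^{\mathrm T}U$ follow from the Cauchy–Schwarz inequality, (A9) and Lemma 4(ii).

(ii) Put $\bar c_{ik}=c_{ik}1(|c_{ik}|\le\delta^{-1/2})$. Given everything except the $J_i$, apply Lemma 3 with $a_{lik}=\bar c_{ik}\xi_l^{\mathrm T}\theta_{ik}^\perp$. Here
$$
\sigma_l^2\le2\delta^{-1}\|\xi_l\|^2+2\delta^{-1}\sum_{i,k}\{\xi_l^{\mathrm T}(\theta_{ik}^\perp-e_{ik})\}^2 .
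$$
If $\sigma^2\le s+t$ with $s,t\ge0$, then $\min(\sigma^2,\sigma^{2q})\le(2s)^q+2t$. Consequently, for every $q\ge2$,
$$
E\sum_{i,k}\pi_{ik}^2\le N/L+C_q(\delta^{q-4}\beta+\delta^{-1}EQ),
$$
so the left side is at most $\varepsilon B$. Define
$$
u=\sum_{i,k}\{1(J_i=k)-\pi_{ik}\}\bar c_{ik}\theta_{ik}^\perp .
$$
Lemma 3 shows that $u\in\mathcal K$. Each $\theta_{ik}^\perp$ is orthogonal to all the other directions, so $u^{\mathrm T}\theta_i=\omega_ic_i$ with
$$
\omega_i=(1-\pi_{iJ_i})(1-\|\theta_i-\theta_i^\perp\|^2)\,1(|c_i|\le\delta^{-1/2})\in[0,1].
$$
The bounds on $\sum\pi_{ik}^2$, on $Q$ and on the moments of $c_i$ give $E\sum_i(1-\omega_i)^2\le\varepsilon B$.

With $W=\sum_i\bar c_i(\theta_i^\perp-e_i)$, and the conditional expectation taken over the $J_i$ only,
$$
u-\sum_ic_ie_i=\{W-E(W\mid R)\}-\sum_{i,k}\pi_{ik}\bar c_{ik}e_{ik}-\sum_i(c_i-\bar c_i)e_i .
$$
The conditional mean square of the first term is at most the conditional total variance of $W$, and hence at most $C\delta^{-1}Q$. The other two terms have mean squared norm at most $\varepsilon B$. Thus $\|u-\sum_i c_ie_i\|^2=O_p(\varepsilon B)$.

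Finally, $S+U$ is independent of the outliers and their copies, and by (A6) its second moment matrix is at most $CI$. By (A8), and (A9) with $y=U$, we have $\|P(S+U)-\sum_i z_ie_i\|^2=O_p(\varepsilon B)$. Combining the last two bounds with (A11) proves (ii). □

**Lemma 8.** *We have $\sum_{i=1}^N\Psi(z_i,\rho_i)=nE\{\psi(r);r>\delta\}+o_p(\Lambda)$.*

*Proof.* Condition on the outliers. By Lemma 1, Lindeberg's replacement argument shows that the mean of $\Psi(z_i,\rho_i)$ is $\psi(\rho_i)+O(n^{-\eta/2})$. The total error is at most $CNn^{-\eta/2}\le\varepsilon B$.

As a function of $S$, the sum has gradient $2v$, and its Hessian lies between $-2\Theta$ and $0$, where $\Theta=\sum_i\theta_i\theta_i^{\mathrm T}$. By the Efron–Stein inequality, its expected conditional variance is at most
$$
CE\|v_{(1)}\|^2+Cn_0E(\xi^{\mathrm T}\Theta\xi)^2\le CN+CE\|\Theta\|_F^2\le CN=o(p).
$$
Here we used (A10) with $S_{(1)}$ in place of $S$, the bound $|\xi^{\mathrm T}\Theta\xi|\le\|\Theta\xi\|$, and (A3).

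By Lemma 1, $\psi(\rho_i)=\{1+o(1)\}\psi(r_i)$ uniformly. Unconditionally, the sum of $\psi(r_i)$ over the outliers has mean $nE\{\psi(r);r>\delta\}$ and variance at most $CnE(r^2;r>\delta)=o(p)$. □

### *Proofs of the main results*

*Proof of Theorem* 1. We show that
$$
w_n=F(S)+\|g\|^2+\sum_{i=1}^N\Psi(z_i,\rho_i)+o_p(\Lambda). \tag{A12}
$$

For the upper bound, write $\lambda=S+h$ in (4). Concavity and Lemma 1 give
$$
\log(1+\rho_i\lambda^{\mathrm T}\theta_i)\le\log(1+\rho_ic_i)+b_i(h^{\mathrm T}\theta_i-b_i),
$$
and therefore
$$
w_n\le\sup_h\{\tilde F(S+h)+2v^{\mathrm T}h\}+\sum_i\{\Psi(z_i,\rho_i)-b_i^2\}.
$$
The function being maximized is concave. By Lemma 5 and $\|g+v\|^2=o_p(p)$, it equals $F(S)+o_p(p)$ at $h=0$ and $F(S)-p+o_p(p)$ uniformly on $\|h\|^2=p$. With probability tending to one, its supremum is thus attained in $\|h\|^2\le p$. By Lemmas 5 and 7(i), the supremum is at most
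$$
F(S)+(1+C\delta^2)\|g+v\|^2+o_p(\Lambda)=F(S)+\|g\|^2+\sum_ib_i^2+o_p(\Lambda).
$$
This proves the upper bound in (A12).

For the lower bound, take $\lambda=\lambda_1+u$ from Lemmas 6 and 7. Then
$$
h=\lambda-S=U+v+y,\qquad \|y\|^2=O_p(1+\varepsilon B).
$$
Lemmas 4(ii) and 7(i) give $\|h\|^2=o_p(p)$, $\delta^2\|h\|^2=o_p(\Lambda)$ and $\|v\|\|y\|=o_p(\Lambda)$. Hence
$$
\|h-g\|^2=\sum_ib_i^2+o_p(\Lambda).
$$
We have $|\lambda^{\mathrm T}\xi_l|\le1/4$ for every $l$, and $\lambda^{\mathrm T}d/n_0=o_p(1)$. With probability tending to one, $\varphi$ therefore agrees with the logarithm at every regular observation. By Lemma 5, these observations contribute to (4) the amount
$$
\tilde F(\lambda)=F(S)+\|g\|^2-\sum_ib_i^2+o_p(\Lambda).
$$

For each outlier, $\lambda^{\mathrm T}\theta_i=\omega_ic_i$ with $\omega_i\in[0,1]$, so its positivity constraint holds. By concavity,
$$
\log(1+\rho_i\omega_ic_i)\ge\omega_i\log(1+\rho_ic_i)\ge\log(1+\rho_ic_i)-(1-\omega_i)\log(1+\rho_i|c_i|).
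$$
Considering $r_i\le n/p$ and $r_i>n/p$ separately gives $\log^2(1+\rho_i)\le C(\delta^{-2}+r_i^2p/n)$. Since $\sum r_i^2=O_p(p)$, it follows from (5) that
$$
\sum_{i=1}^N\{\log^2(1+\rho_i)+c_i^2\}=O_p(\delta^{-7}B). \tag{A13}
$$
By the Cauchy–Schwarz inequality and Lemma 7(ii), $\sum_i(1-\omega_i)\log(1+\rho_i|c_i|)=o_p(B)$. Adding the contributions of the regular observations and the outliers proves the lower bound in (A12).

By (7), $\beta/2\sim nE\{\psi(r);r\le\delta\}$. Substituting Lemmas 4(iii) and 8 into (A12) gives
$$
w_n=\|S\|^2+\Delta_n+o_p(\Delta_n+p^{1/2}),
$$
and Lemma 4(i) completes the proof. □

*Proof of Theorem* 2. If (3) holds and $p\le n$, then (5) gives $p=o(n^{2/3})$, and Theorem 1 gives (2). If $p/n\to0$, then (8) shows that (2) implies (3).

Suppose that no $c_0$ has the stated property. For each integer $j\ge2$, there is then a sequence of distributions satisfying Assumption 1, with $p\to\infty$ and $p\le n/j$, for which (2) holds and (3) fails. Along it $p/n$ does not tend to zero, so $p^{3/2}/n$ is unbounded. Choose a member with sample size $n_j>n_{j-1}$ and $p^{3/2}/n_j\ge j$, for which the Kolmogorov distance between the two sides of (2) is at most $1/j$.

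Along these members, $p\to\infty$, $p/n\to0$ and (2) holds, whereas $p^{-1/2}\Delta_n\to\infty$ by (5). This contradicts (8), whose proof applies along any subsequence of sample sizes. □

*Proof of Theorem* 3. Let $\zeta_1,\ldots,\zeta_n$ be the transformed observations, so that
$$
\hat r_j^2=\zeta_j^{\mathrm T}\Big(\sum_{l\ne j}\zeta_l\zeta_l^{\mathrm T}\Big)^{-1}\zeta_j .
$$
By (A4) and the bounds on $\|S\|$ and $\|d\|$, the regular observations contribute $I+O(\delta^2)$ to the matrix being inverted. This holds simultaneously for all $j$, with probability tending to one.

Let $P_j$ project onto the span of the outliers other than observation $j$, and put $\gamma_j=\|P_j\zeta_j\|^2/\|\zeta_j\|^2$, with $0/0=0$. Using $\zeta^{\mathrm T}M^{-1}\zeta\ge(a^{\mathrm T}\zeta)^2/(a^{\mathrm T}Ma)$ with $a=(I-P_j)\zeta_j$ for the lower bound, we obtain
$$
(1-C\delta^2)(1-\gamma_j)r_j^2\le\hat r_j^2\le(1+C\delta^2)r_j^2 .
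$$
Since $\psi$ is increasing and $r\psi'(r)\le C\psi(r)$, it follows that $|\psi(\hat r_j)-\psi(r_j)|\le C(\delta^2+\gamma_j)\psi(r_j)$.

Over the outliers, $\sum\gamma_j^2\le Q$, so $\sum\gamma_j\psi(r_j)=o_p(B)$ by (A13). Over the regular observations, (A8) and (A9) give
$$
\sum\gamma_j\psi(r_j)\le C\sum\|\zeta_j\|^2\|P\zeta_j\|^2\le C\sum\|\zeta_j\|^2\sum_i(\zeta_j^{\mathrm T}\theta_i)^2+CQ=O_p(\varepsilon B).
$$
Thus $\hat\Delta_n=\sum_{j=1}^n\psi(r_j)+o_p(B)$. The last sum has mean $\Delta_n$ and variance at most $C(B+\varepsilon p)=o(p)$, which proves the first assertion. The others follow from Theorem 1. □

*Proof of Corollary* 2. Assumption 1 follows from Rosenthal's inequality. Write $n^{-1/2}Y=\sum_jy_j$, where the $y_j$ are independent centred vectors with $\|y_j\|^2=\tau_jZ_j^2/n$, so that $\sum_j E\|y_j\|^2=p/n$. Let $f(t)=\log(1+t^4)$. By Theorem 2, it suffices to show that
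$$
Ef(r)\asymp(p/n)^2+\sum_jEf(\|y_j\|). \tag{A14}
$$

For the upper bound, put $y_j'=y_j1(\|y_j\|\le1)$ and $y_j''=y_j-y_j'$. Since $\|\sum_j Ey_j'\|\le p/n$, expanding the fourth power gives
$$
E\Big\|\sum_jy_j'\Big\|^4\le C(p/n)^2+C\sum_jE\|y_j'\|^4 .
$$
Also $f(\|\sum_j y_j''\|)\le4\sum_j\log(1+\|y_j''\|)\le4\sum_j f(\|y_j''\|)$. The inequality $f(s+t)\le C\{f(s)+f(t)\}$ now gives the upper bound.

For the lower bound, let $t\ge t_0=4(p/n)^{1/2}$, so that $\sum_j\mathrm{pr}(\|y_j\|>t/2)\le1/4$. With independent copies $\tilde y_j$, Lévy's inequality gives
$$
\sum_j\mathrm{pr}(\|y_j\|>t)\le2\,\mathrm{pr}\big(\max_j\|y_j\|>t\big)\le4\,\mathrm{pr}\big(\max_j\|y_j-\tilde y_j\|>t/2\big)\le16\,\mathrm{pr}(r>t/4).
$$
For $t<t_0$, the left side is at most $p/(nt^2)$. Integrating against $f'(t)\,dt$ gives $\sum_j Ef(\|y_j\|)\le32(p/n)^2+CEf(r)$. Together with (5), this proves (A14).

Under the tail condition, integration by parts gives $Ef(s|Z_1|)\asymp s^\alpha$ for $0<s\le1$. When $m=p$, every $\tau_j$ equals one. The remaining assertions follow. □

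*Proof of Corollary* 3. Here $Y=RG$, where $G\sim N(0,I)$ is independent of a positive variable $R$ with fixed distribution and $\mathrm{pr}(R>x)\asymp x^{-\alpha}$. Assumption 1 holds for $\eta<\min(1,\alpha-2)$. With $f$ as above, $Ef(sR)=O(s^\alpha)$ uniformly in $s>0$, and $Ef(sR)\asymp s^\alpha$ for $s\le1$. Conditioning on $G$ gives $B_n\asymp n(p/n)^{\alpha/2}$, and Theorem 2 applies. □
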